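# Negative Eigenvalues in Second-Order Conditions and Exact Penalty for Mathematical Programs with Switching Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far two results of Chen, Liu, Lv and Zhao on mathematical programs with switching constraints (MPSC) can be strengthened.

First, consider a strongly stationary point with $b$ biactive pairs at which the Lagrangian Hessian is positive on the nonzero switching critical directions. Suppose that the second-order data have a linear symmetry exchanging the two branches of every biactive pair. We prove that, for some KKT multiplier of the product formulation, the Hessian has at most $\lfloor b/2\rfloor$ nonpositive eigenvalues on the classical critical subspace. This bound is attained for every $b$. Without the symmetry we prove the weaker bound $b-s$, where $s$ is the largest integer with $s(s+1)/2\le b$. It is sharp for $b\le4$ and $b=6$.

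Second, suppose that the Jacobian rank of each branch increases by at most $\delta$ near the point. If every abnormal multiplier has at least $\delta+1$ negative directions, then a square-root error bound holds and the usual penalty is exact at local minimizers. For every $\delta\ge1$, a smooth example with $\delta$ negative directions has no Hölder error bound and no exact power penalty.

**Keywords** Switching constraints · Second-order conditions · Stable polynomials · Exact penalty · Error bound

**Mathematics Subject Classification** 90C30 · 90C33 · 90C46 · 15A83

## 1 Introduction

A switching constraint requires a product $G_k(x)H_k(x)$ to vanish. When both factors vanish, the pair is called biactive. The gradient of the product is then zero, and the standard constraint qualifications break down. Stationarity concepts, constraint qualifications and exact penalties adapted to this structure were developed by Mehlitz [13] and by Liang and Ye [11].

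Chen, Liu, Lv and Zhao [7] gave a second-order theory. Under a weak constraint qualification, they showed that the Lagrangian Hessian at a strongly stationary local minimizer is nonnegative on the MPSC critical cone. They also observed that the classical second-order condition may fail when the products are treated as ordinary equality constraints. In their Example 5.2, however, a different multiplier repairs the failure. This raises the question of how many negative eigenvalues remain for the *best* multiplier. Such eigenvalues force inertia corrections in solvers for the related complementarity problems [15].

With $b$ biactive pairs, the bound $b$ is immediate, because each branch has codimension at most $b$. Arutyunov's general index estimates [2] are of the same order. For $b=1$, Finsler's lemma [8] gives a positive definite Hessian under the second-order sufficient condition.

For larger $b$, the question is a matrix completion problem whose unspecified entries form a perfect matching. This pattern is not chordal, so a positive definite completion need not exist [9]. Bakonyi and Constantinescu [4] proposed studying how many negative eigenvalues a nonchordal pattern can force.

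The other main result of [7] is an error bound and an exact penalty under piecewise second-order quasi-normality and a piecewise weak constant rank condition. It builds on Bai, Song and Zhang [3]. We ask how far the rank condition can be relaxed.

The main results are as follows.

- Under an exchange symmetry and the second-order sufficient condition, the biactive pairs split into two groups, on each of which the classical Hessian is positive definite. Hence some multiplier leaves at most $\lfloor b/2\rfloor$ nonpositive eigenvalues, and this is sharp (Theorem 4.1 and Example 4.1). Under the necessary condition alone, the bound holds up to an arbitrarily small tolerance.
- Without symmetry, the same eigenvalue statements hold with about $b-\sqrt{2b}$ in place of $\lfloor b/2\rfloor$ (Theorem 4.2). We do not settle whether $\lfloor b/2\rfloor$ holds without symmetry for $b=5$ or $b\ge7$.
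- Each unit of rank increase can be compensated by one more negative direction of the abnormal multipliers, and this rate is optimal (Theorem 5.1 and Example 5.2). In particular, the theorem of [7] fails if the rank may increase by one.

The main new tool is a separation theorem for two Hermitian matrices. It uses mixed determinants, whose stability is due to Borcea and Brändén [5]. Their use for partitioning matrices comes from Leake and Ravichandran [10] and Ravichandran and Srivastava [16], following Marcus, Spielman and Srivastava [12]. Our addition is to run two selection procedures at once and to choose each multiplier so that both make the same choice.

Section 2 fixes notation, and Section 3 proves the separation theorem. Section 4 treats second-order conditions, and Section 5 treats error bounds and exact penalties.

## 2 Preliminaries

We consider

$$
\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad G_k(x)H_k(x)=0,\quad k=1,\dots,l,
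\tag{MPSC}
$$

with twice continuously differentiable data on $\mathbb R^n$ and feasible set $\mathcal F$.

Fix $\bar x\in\mathcal F$, and let $\mathcal I_g$ index the active inequalities. Let $\mathcal I_G$, $\mathcal I_H$ and $\mathcal I_{GH}$ index the pairs for which only $G_k$, only $H_k$, or both vanish at $\bar x$. We number the pairs so that $\mathcal I_{GH}=[b]:=\{1,\dots,b\}$.

Put $\ell=f+\lambda^\top g+\rho^\top h+\mu^\top G+\nu^\top H$. The point $\bar x$ is *S-stationary* if $\nabla_x\ell=0$ at $\bar x$ for a multiplier satisfying

$$
\lambda\ge0,\qquad \lambda^\top g(\bar x)=0,\qquad \mu_k=0\ \ (k\notin\mathcal I_G),\qquad \nu_k=0\ \ (k\notin\mathcal I_H).
$$

In the rest of this section and in Section 4, we fix such a multiplier.

The *product formulation* is (MPSC) regarded as an ordinary nonlinear program. Its Lagrangian is $L=f+\lambda^\top g+\rho^\top h+\sum_k\tau_kG_kH_k$. Its critical subspace $V$ consists of the directions orthogonal to

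$$
\nabla g_i(\bar x)\ (i\in\mathcal I_g),\qquad \nabla h_j(\bar x),\qquad \nabla G_k(\bar x)\ (k\in\mathcal I_G),\qquad \nabla H_k(\bar x)\ (k\in\mathcal I_H).
$$

Under strict complementarity for $g$, this is the whole classical critical cone. For $d\in V$, $k\in[b]$ and $\tau\in\mathbb R^b$, define

$$
y_k(d)=\nabla G_k(\bar x)^\top d,\qquad z_k(d)=\nabla H_k(\bar x)^\top d,
$$

$$
q(d)=d^\top\nabla^2_{xx}\ell\,d,\qquad q_\tau=q+2\sum_{k\in[b]}\tau_ky_kz_k .
$$

**Lemma 2.1.** *Every $\tau\in\mathbb R^b$ extends to a KKT multiplier of the product formulation whose Hessian on $V$ is $q_\tau$.*

*Proof.* Put $\tau_k=\mu_k/H_k(\bar x)$ on $\mathcal I_G$ and $\tau_k=\nu_k/G_k(\bar x)$ on $\mathcal I_H$. Then $\nabla_xL=\nabla_x\ell=0$. The Hessian formula follows from

$$
\nabla^2(G_kH_k)=H_k\nabla^2G_k+G_k\nabla^2H_k+\nabla G_k\nabla H_k^\top+\nabla H_k\nabla G_k^\top ,
$$

because the last two terms contribute nothing on $V$ when $k\notin[b]$. ∎

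Let $\mathcal K=\{d\in V:y_k(d)z_k(d)=0,\ k\in[b]\}$. We use two conditions:

$$
\text{(N)}\quad q\ge0\ \text{on }\mathcal K,\qquad\qquad \text{(S)}\quad q>0\ \text{on }\mathcal K\setminus\{0\}.
$$

The cone $\mathcal K$ lies in the MPSC critical cone. Hence, by [7, Theorem 5.1], (N) holds at every S-stationary local minimizer that satisfies the constraint qualification MPSC-SSOCQ of that paper. This covers affine $g,h,G,H$. It also covers MPSC-LICQ, which means linear independence of the gradients of those $g_i,h_j,G_k,H_k$ that vanish at $\bar x$. Condition (S) is the strict version of (N).

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. It is *multi-affine* if it has degree at most one in each variable.

**Lemma 2.2** [6, 17].

1. *If $X$ is Hermitian, then $\det(X+\operatorname{diag}(t))$ is real, multi-affine and stable.*
2. *Differentiating a stable polynomial in one variable, or fixing one variable at a real value, gives a stable polynomial or zero.*
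3. *If $F$ is real, multi-affine and stable, then $\partial_jF\,\partial_kF-F\,\partial_j\partial_kF\ge0$ at every real point.*

The operator $\partial_j+\partial_k$ also maps stable polynomials to stable polynomials or zero. To see this, add a new variable to both $t_j$ and $t_k$, differentiate in it, and set it to zero.

## 3 A two-block separation theorem

We write $X[S]$ for a principal submatrix and put $\det X[\emptyset]=1$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

Fix Hermitian $b\times b$ matrices $P$ and $R$. For pairwise disjoint $A,B,U\subseteq[b]$, define the real number

$$
m(A,B,U)=\sum_{T\subseteq U}\det P[A\cup T]\,\det R[B\cup(U\setminus T)].
$$

For $k\notin A\cup B\cup U$ we have

$$
m(A,B,U\cup\{k\})=m(A\cup\{k\},B,U)+m(A,B\cup\{k\},U).
\tag{1}
$$

**Definition 3.1.** The triple $(A,B,U)$ is *positive* if $m(A',B',U')>0$ for all $A'\subseteq A$, $B'\subseteq B$ and $U'\subseteq U$.

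The next lemma plays the role of Sylvester's criterion.

**Lemma 3.1.** *Let $(A,B,U)$ be positive and $k\notin A\cup B\cup U$. If $m(A\cup\{k\},B,U)>0$, then $(A\cup\{k\},B,U)$ is positive. The same holds when $k$ is added to $B$.*

*Proof.* By symmetry it suffices to prove the first claim. Consider

$$
\det\big(P[A\cup\{k\}\cup U]+Z\big)\,\det\big(R[B\cup U]+Z'\big).
$$

Here $Z$ is diagonal with entries $t_j$, and $Z'$ is diagonal with entries $t_j$ on $B$ and $t'_j$ on $U$. Apply $\prod_{j\in U}(\partial_{t_j}+\partial_{t'_j})$ and set $t'=0$. Each derivative deletes one row and column, so the result is

$$
F(t)=\sum_{W\subseteq A\cup\{k\}\cup B\cup U}m\big((A\cup\{k\})\setminus W,\;B\setminus W,\;U\setminus W\big)\prod_{j\in W}t_j .
$$

Its top coefficient is $1$, so it is stable by Lemma 2.2.

Write $F=t_kF_1+F_0$, where $F_0$ and $F_1$ do not involve $t_k$. By hypothesis, all coefficients of $F_1$ are positive and $F_0(0)>0$. On the nonnegative orthant, Lemma 2.2(3) gives

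$$
\partial_j\frac{F_0}{F_1}=\frac{\partial_jF\,\partial_kF-F\,\partial_j\partial_kF}{F_1^2}\ge0\qquad(j\ne k).
$$

Thus $F_0/F_1\ge F_0(0)/F_1(0)>0$ there.

Given $W$ with $k\notin W$, set $t_j=\theta$ on $W$ and $t_j=0$ elsewhere, and let $\theta\to\infty$. The quotient $F_0/F_1$ tends to the quotient of the two coefficients of $\prod_{j\in W}t_j$. Hence all coefficients of $F_0$ are positive. ∎

**Theorem 3.1.** *Let $P$ and $R$ be Hermitian with $P+\Sigma R\Sigma\succ0$ for every sign matrix $\Sigma$. Then there are a real diagonal matrix $D$ and a partition $[b]=S_1\cup S_2$, with empty parts allowed, such that*

$$
(P+D)[S_i]\succ0\quad\text{and}\quad(R-D)[S_i]\succ0,\qquad i=1,2 .
$$

*Proof.* For $U\subseteq[b]$, expand $\det(P+\Sigma R\Sigma)[U]$ into products of complementary minors of the two summands. Averaging over $\Sigma$ removes every nonprincipal term. Therefore

$$
m(\emptyset,\emptyset,U)=2^{-b}\sum_\Sigma\det(P+\Sigma R\Sigma)[U]>0 .
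$$

We maintain a partition $[b]=S_1\cup S_2\cup U$ for which **both** $(S_1,S_2,U)$ and $(S_2,S_1,U)$ are positive. Initially $U=[b]$. Each step moves one index out of $U$ and changes the corresponding diagonal entries of $P$ and $R$ by opposite amounts.

Choose $k\in U$, put $U_0=U\setminus\{k\}$, and define

$$
p_1=\frac{m(S_1\cup\{k\},S_2,U_0)}{m(S_1,S_2,U_0)},\qquad
r_2=\frac{m(S_1,S_2\cup\{k\},U_0)}{m(S_1,S_2,U_0)},
$$

$$
p_2=\frac{m(S_2\cup\{k\},S_1,U_0)}{m(S_2,S_1,U_0)},\qquad
r_1=\frac{m(S_2,S_1\cup\{k\},U_0)}{m(S_2,S_1,U_0)}.
$$

The denominators are positive. By (1), $p_1+r_2>0$ and $p_2+r_1>0$. Adding these inequalities shows that $p_i+r_i>0$ for some $i\in\{1,2\}$.

Choose $D_{kk}\in(-p_i,r_i)$. Add it to $P_{kk}$ and subtract it from $R_{kk}$. The triples $(S_1,S_2,U_0)$ and $(S_2,S_1,U_0)$ do not involve $k$, so they remain positive. The numbers $p_i$ and $r_i$ become $p_i+D_{kk}>0$ and $r_i-D_{kk}>0$. By Lemma 3.1, both triples are still positive after $k$ is added to $S_i$.

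When $U=\emptyset$, all principal minors of the four required matrices are positive. ∎

## 4 Second-order conditions of (MPSC)

We first describe the symmetry that is needed.

**Definition 4.1.** An *exchange symmetry* is a linear map $J:V\to V$ such that $J^4=I$, $q\circ J=q$ and

$$
y_k\circ J=z_k,\qquad z_k\circ J=\epsilon_ky_k,\qquad k\in[b],
$$

for some signs $\epsilon_k\in\{1,-1\}$.

**Remark 4.1.** The condition concerns only the derivatives at $\bar x$. On $\mathbb R^b\times\mathbb R^b$, it holds for $q=y^\top Ay+2y^\top Cz+z^\top Az$ whenever $C$ is symmetric or skew-symmetric. It also holds at the origin for a separable objective $f_1(u)+f_2(v)$ with constraints $u_k^2=v_k^2$, where $G_k=u_k+v_k$ and $H_k=u_k-v_k$.

The next lemma removes extra variables and dependent gradients. Let $\Phi=(y,z):V\to\mathbb R^{2b}$. On $\mathbb R^{2b}$, put $\mathcal K_0=\{(y,z):y_kz_k=0\text{ for all }k\}$, and write $Q_\tau=Q+2\sum_k\tau_ky_kz_k$ for any form $Q$. Given signs $\epsilon_k$, let $J_0$ map each $(y_k,z_k)$ to $(z_k,\epsilon_ky_k)$.

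**Lemma 4.1.** *Assume (S). There is a quadratic form $Q$ on $\mathbb R^{2b}$ with the following properties.*

1. *$Q>0$ on $\mathcal K_0\setminus\{0\}$.*
2. *If $Q_\tau$ is positive definite on a subspace $N$, then $q_\tau$ is positive definite on $\Phi^{-1}(N)$.*
3. *If an exchange symmetry exists, then $Q\circ J_0=Q$.*

*Proof.* Since $\ker\Phi\subseteq\mathcal K$, the form $q$ is positive definite on $\ker\Phi$. Hence $q_E(w)=\min\{q(d):\Phi d=w\}$ is a quadratic form on $E=\Phi(V)$. It is positive on $(E\cap\mathcal K_0)\setminus\{0\}$.

Let $\Pi$ be the orthogonal projection onto $E$, and put

$$
Q(w)=q_E(\Pi w)+M\|w-\Pi w\|^2 .
$$

By compactness of the unit sphere in $\mathcal K_0$, (1) holds for large $M$.

For (2), take $0\ne d\in\Phi^{-1}(N)$. If $\Phi d\neq0$, then $q_\tau(d)\ge Q_\tau(\Phi d)>0$. Otherwise $q_\tau(d)=q(d)>0$.

For (3), note that $J$ is invertible and $\Phi J=J_0\Phi$. Thus $E$ and $q_E$ are invariant under $J_0$. Since $J_0$ is orthogonal, it commutes with $\Pi$. ∎

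The codimension of $\Phi^{-1}(N)$ in $V$ is at most that of $N$. Hence $q_\tau$ has no more nonpositive eigenvalues than $Q_\tau$.

**Theorem 4.1.** *Let $\bar x$ be S-stationary, and assume that an exchange symmetry exists.*

1. *Under (S), there are $\tau\in\mathbb R^b$ and a partition $[b]=S_1\cup S_2$ such that $q_\tau$ is positive definite on both subspaces*
$$
\{d\in V:\ y_k(d)=z_k(d)=0\text{ for all }k\notin S_i\},\qquad i=1,2 .
$$
2. *Under (S), some $q_\tau$ has at most $\lfloor b/2\rfloor$ nonpositive eigenvalues on $V$.*
3. *Under (N), for every $\varepsilon>0$ some $q_\tau$ has at most $\lfloor b/2\rfloor$ eigenvalues in $(-\infty,-\varepsilon]$.*

*Proof.* (1) Take $Q$ from Lemma 4.1, and let $I_\pm=\{k:\epsilon_k=\pm1\}$. The map $J_0^2$ preserves $Q$ and acts as $\pm I$ on the coordinates indexed by $I_\pm$. So $Q$ has no cross terms between these two groups, and we can treat them separately.

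On $I_+$, use the coordinates $u=y+z$ and $v=y-z$. Here $J_0$ maps $(u,v)$ to $(u,-v)$. Therefore

$$
Q=u^\top Pu+v^\top Rv
$$

with real symmetric $P$ and $R$. The branches of $\mathcal K_0$ are the subspaces $v=\Sigma u$, so $P+\Sigma R\Sigma\succ0$ for all $\Sigma$. Apply Theorem 3.1 and set $\tau_k=2D_{kk}$. Then

$$
Q_\tau=u^\top(P+D)u+v^\top(R-D)v ,
$$

which is positive definite on each of the two blocks.

On $I_-$, use $\zeta=y+\mathrm iz$. Here $J_0$ is multiplication by $-\mathrm i$, so $Q=\zeta^*P\zeta$ for a Hermitian matrix $P$. Given $\Sigma$, let $\Omega$ be diagonal with entries in $\{1,\mathrm i\}$ and $\Omega^2=\Sigma$. The vectors $\Omega w$ with $w$ real form a branch. Hence

$$
0\prec2\operatorname{Re}(\Omega^*P\Omega)=\Omega^*(P+\Sigma\overline P\Sigma)\Omega ,
$$

where the real part and the conjugate are taken entrywise.

Apply Theorem 3.1 to $P$ and $\overline P$. On each block, $P+D$ and $\overline P-D$ are positive definite. Conjugating the second matrix and adding shows that $P$ is positive definite on each block. We therefore take $\tau_k=0$ on $I_-$.

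Merging the two partitions and using Lemma 4.1 proves (1).

(2) We may assume that $|S_2|\le\lfloor b/2\rfloor$. Let $N=\{(y,z):y_k=z_k,\ k\in S_2\}$, which has codimension $|S_2|$. Increasing $\tau_k$ by $\theta$ for all $k\in S_2$ adds $2\theta\sum_{k\in S_2}y_k^2$ to $Q_\tau$ on $N$. The kernel of this added form is the block $S_1$, where $Q_\tau$ is positive definite. For large $\theta$, the sum is therefore positive definite on $N$.

(3) Add to $q$ a positive multiple of $\sum_{j=0}^3\|J^jd\|^2$ that is at most $\varepsilon\|d\|^2$. The new form is $J$-invariant and satisfies (S). Now apply (2). ∎

Without symmetry, a different argument gives a weaker bound.

**Theorem 4.2.** *Let $\bar x$ be S-stationary, and let $s$ be the largest integer with $s(s+1)/2\le b$. With no symmetry assumption, statements (2) and (3) of Theorem 4.1 hold with $b-s$ in place of $\lfloor b/2\rfloor$.*

*Proof.* Statement (3) follows from (2) by adding $\varepsilon\|d\|^2$. For (2), it suffices to treat the form $Q$ of Lemma 4.1. Write $n_+$ for the number of positive eigenvalues, and put

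$$
A_j=[\,j(j+1)/2\,],\qquad E_j=\{(y,z):z_k=0\text{ for }k\notin A_j\}.
$$

We show by induction that, for each $j\le s$, some $\tau$ satisfies $n_+(Q_\tau|_{E_j})\ge b+j$. This holds for $j=0$, since $E_0$ is a branch.

Suppose it holds for some $j<s$. Let $T=A_{j+1}\setminus A_j$, so that $|T|=j+1$, and let $E'=\{(y,z)\in E_j:y_T=0\}$. Replace $Q$ by $Q_\tau-\varepsilon\|\cdot\|^2$. For small $\varepsilon>0$, this preserves positivity on the branches and the inductive inequality, and makes $Q|_{E'}$ nondegenerate. It suffices to prove the next inequality for this smaller form.

Since $E'$ has codimension $j+1$ in $E_j$, we have $p:=n_+(Q|_{E'})\ge b-1$. The Schur complement of $Q|_{E'}$ in $Q|_{E_{j+1}}$ has the form

$$
y_T^\top Xy_T+2y_T^\top Cz_T+z_T^\top Yz_T .
\tag{2}
$$

The multipliers indexed by $T$ change the diagonal of $C$ arbitrarily and change nothing else.

If $p\ge b$, take this diagonal large. Then (2) is positive definite on $\{y_T=z_T\}$, which gives at least $b+j+1$ positive eigenvalues in total.

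If $p=b-1$, the inductive inequality forces $X\succ0$. The sum of $E'$ and the $z_T$-space contains a $b$-dimensional branch. Hence $w^\top Yw>0$ for some $w$, and we may assume that all entries of $w$ are nonzero. Choose the diagonal of $C$ so that $Cw=0$. Then (2) is positive definite on $\mathbb R^T\times\mathbb Rw$. This gives at least $(b-1)+(j+2)=b+j+1$ positive eigenvalues.

For $j=s$, at most $2b-(b+s)=b-s$ eigenvalues of $Q_\tau$ are nonpositive. ∎

The matching lower bound repeats the classical four-cycle obstruction to positive completion [9]; compare [4].

**Example 4.1.** On $\mathbb R^{2b}$, take $G_k=y_k$ and $H_k=z_k$, with no other constraints. Put $\zeta_k=y_k+\mathrm iz_k$ and

$$
f=\sum_{k=1}^b|\zeta_k|^2+\frac32\sum_{j=1}^{\lfloor b/2\rfloor}\operatorname{Re}\big((1+\mathrm i)\,\overline{\zeta_{2j-1}}\,\zeta_{2j}\big).
$$

At feasible points, each product $\overline{\zeta_{2j-1}}\zeta_{2j}$ is real or purely imaginary. Hence $f\ge\frac14\|\zeta\|^2$ on $\mathcal F$. The origin is a strict global minimizer at which MPSC-LICQ and (S) hold. Multiplication by $-\mathrm i$ is an exchange symmetry, with all $\epsilon_k=-1$.

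On each block $(\zeta_{2j-1},\zeta_{2j})$, the Hermitian form $f$ has the eigenvalue $1-3\sqrt2/4<0$. Let $\zeta$ be a corresponding unit eigenvector. Replacing $\zeta$ by $\mathrm i\zeta$ preserves $f$ and changes the sign of every $y_kz_k$. For every $\tau$, one of these two vectors therefore satisfies

$$
q_\tau\le2-\tfrac{3\sqrt2}{2}<-0.12 .
$$

Since $q_\tau$ is block diagonal, every KKT multiplier leaves at least $\lfloor b/2\rfloor$ eigenvalues below $-0.12$.

Thus Theorem 4.1 is sharp for every $b$. Theorem 4.2 is sharp for $b\le4$ and $b=6$, where $b-s=\lfloor b/2\rfloor$.

The tolerance in statement (3) cannot be removed.

**Example 4.2.** For $(v,w)\in\mathbb R^b\times\mathbb R^b$, let $f=v^\top w$ and $G_k=H_k=v_k$. The origin is an S-stationary minimizer, (N) holds, and $J=I$ is an exchange symmetry. Each block $2v_kw_k+2\tau_kv_k^2$ is indefinite. Hence every $q_\tau$ has $b$ negative eigenvalues.

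## 5 Exact penalty for MPSC

No symmetry or stationarity is assumed in this section. We use the residual of [7],

$$
r(x)=\Big(\|g(x)^+\|^2+\|h(x)\|^2+\sum_{k=1}^l\min\{G_k(x)^2,H_k(x)^2\}\Big)^{1/2}.
$$

The penalty is *exact* at $\bar x$ if $\bar x$ is a local minimizer of $f+\kappa r$ for all large $\kappa$.

For a partition $\beta=(\beta_1,\beta_2)$ of $\mathcal I_{GH}$, put

$$
c_\beta=(g_{\mathcal I_g},\,h,\,G_{\mathcal I_G\cup\beta_1},\,H_{\mathcal I_H\cup\beta_2}),\qquad
K=\mathbb R_-^{\mathcal I_g}\times\{0\},\qquad
r_\beta=\operatorname{dist}_K\circ\,c_\beta .
$$

Near $\bar x$, we have $r=\min_\beta r_\beta$.

**Definition 5.1.** The *rank increase* of the branch $\beta$ is

$$
\delta_\beta=\limsup_{x\to\bar x}\operatorname{rank}\nabla c_\beta(x)-\operatorname{rank}\nabla c_\beta(\bar x).
$$

A vector $\eta\neq0$ is an *abnormal multiplier* of this branch if:

- its inequality components are nonnegative and $\nabla c_\beta(\bar x)^\top\eta=0$;
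- some sequence $x^s\to\bar x$ satisfies $\eta_ic_{\beta,i}(x^s)>0$ whenever $\eta_i\ne0$.

Its *index* is the number of negative eigenvalues of $\nabla^2(\eta^\top c_\beta)(\bar x)$ on $\ker\nabla c_\beta(\bar x)$.

In these terms, the condition MPSC-PWCR of [7] says that every $\delta_\beta$ is zero. The condition MPSC-PSOQN says that every abnormal multiplier has index at least one. Theorem 6.2 and Corollary 6.1 of [7] assume both.

**Remark 5.1.** When $\delta_\beta=0$, the second-order part of this hypothesis adds nothing. By the constant rank theorem, each $d\in\ker\nabla c_\beta(\bar x)$ is tangent to a $C^2$ curve on which $c_\beta=0$. Differentiating $\eta^\top c_\beta$ twice along this curve gives $d^\top\nabla^2(\eta^\top c_\beta)(\bar x)d=0$.

The two assumptions of [7] therefore exclude all abnormal multipliers. This is ordinary quasi-normality of each branch, which was already known to give a Lipschitz error bound [14]. Second-order information helps only when the rank is allowed to increase.

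The next lemma combines the penalization used in [1, 3] with the limiting subspace argument of [2].

**Lemma 5.1.** *Let $w^s\to\bar x$ with $r_\beta(w^s)>0$. Suppose that $w^s$ is a local minimizer of $r_\beta+\varphi_s$, where $\varphi_s$ is $C^2$, $\nabla\varphi_s(w^s)\to0$ and $\nabla^2\varphi_s(w^s)\to0$. Then the branch $\beta$ has an abnormal multiplier of index at most $\delta_\beta$.*

*Proof.* Write $c=c_\beta$. The function $\operatorname{dist}_K$ is differentiable at $c(w^s)$, with unit gradient

$$
\eta^s=\frac{c(w^s)-\operatorname{proj}_Kc(w^s)}{r_\beta(w^s)} .
$$

Pass to a subsequence with $\eta^s\to\eta$. Minimality gives $\nabla c(w^s)^\top\eta^s=-\nabla\varphi_s(w^s)\to0$. Hence $\eta$ is an abnormal multiplier, with a tail of $(w^s)$ as its sequence.

For $d\in N_s:=\ker\nabla c(w^s)$, we have $\nabla\varphi_s(w^s)^\top d=0$ and

$$
r_\beta(w^s+td)=r_\beta(w^s)+\tfrac{t^2}{2}\,d^\top\nabla^2\big((\eta^s)^\top c\big)(w^s)\,d+o(t^2).
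$$

Therefore $\nabla^2\big((\eta^s)^\top c+\varphi_s\big)(w^s)$ is nonnegative on $N_s$.

Along a further subsequence, the $N_s$ have a fixed dimension and converge to a subspace $N\subseteq\ker\nabla c(\bar x)$. Its codimension in that kernel is at most $\delta_\beta$, and $\nabla^2(\eta^\top c)(\bar x)$ is nonnegative on it. ∎

**Theorem 5.1.** *Assume that, for every $\beta$, each abnormal multiplier has index at least $\delta_\beta+1$.*

1. *There is $\alpha>0$ such that $\operatorname{dist}_{\mathcal F}(x)\le\alpha\,r(x)^{1/2}$ near $\bar x$.*
2. *If $\bar x$ is a local minimizer of (MPSC), then the penalty $f+\kappa r$ is exact at $\bar x$.*

*Proof.* (1) Suppose not. Then there are $x^s\to\bar x$ with $d_s=\operatorname{dist}_{\mathcal F}(x^s)>0$ and $\varepsilon_s=4r(x^s)/d_s^2\to0$. We may assume that $r(x^s)=r_\beta(x^s)$ for a fixed $\beta$.

Let $w^s$ minimize $r_\beta+\varepsilon_s\|\cdot-x^s\|^2$ on the closed ball of radius $d_s$ about $x^s$. Comparison with $x^s$ gives $\|w^s-x^s\|\le d_s/2$. Thus $w^s$ is infeasible and interior to the ball. Lemma 5.1 now contradicts the hypothesis.

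(2) Suppose not. Then there are $x^s\to\bar x$ with $f(x^s)+s\,r(x^s)<f(\bar x)$. Choose a small closed ball $\mathbb B$ about $\bar x$ such that $f\ge f(\bar x)$ on $\mathcal F\cap\mathbb B$.

Let $w^s$ minimize $f+s\,r+\|\cdot-x^s\|^2$ on $\mathbb B$. For large $s$, the minimum is below $f(\bar x)$, so $w^s$ is infeasible. Every cluster point $w$ is feasible and satisfies $f(w)+\|w-\bar x\|^2\le f(\bar x)$. Hence $w^s\to\bar x$.

Along a subsequence, $r(w^s)=r_\beta(w^s)$ for a fixed $\beta$. Since $r_\beta\ge r$ near $\bar x$, Lemma 5.1 applies with $\varphi_s=(f+\|\cdot-x^s\|^2)/s$. This is again a contradiction. ∎

In the following two examples, $\delta\ge1$ and $\bar x=0$. Each includes one switching constraint $yz=0$ in two additional scalar variables. The first shows that the exponent $1/2$ is optimal, so part (2) does not come from a Lipschitz error bound.

**Example 5.1.** Let $h_j=\|u^j\|^2-\|v^j\|^2$ for $j=1,\dots,\delta$, where $u^j,v^j\in\mathbb R^{\delta+1}$. Both branches have rank increase $\delta$, and every abnormal multiplier has index at least $\delta+1$. If $\|u^1\|=t$ and all other variables vanish, then $r=t^2$ and $\operatorname{dist}_{\mathcal F}=t/\sqrt2$.

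The second example shows that the threshold $\delta_\beta+1$ is optimal.

**Example 5.2.** Let $e(t)=\exp(-1/t^2)$ for $t\ne0$, and $e(0)=0$. For $(t,u)\in\mathbb R\times\mathbb R^\delta$, take

$$
f=\delta\|u\|^2-t^2,\qquad g_0=-t,\qquad g_i^\pm=e(t)\pm tu_i-\|u\|^2,\quad i=1,\dots,\delta .
$$

At a feasible point with $t>0$, we have $\|u\|^2>t\|u\|_\infty\ge t\|u\|/\sqrt\delta$. Thus $f\ge0$ on $\mathcal F$, and the origin is a global minimizer.

Each branch has Jacobian rank $2$ at the origin. Its rank never exceeds $\delta+2$, and it equals $\delta+2$ when $t>0$ and $u=0$. Hence $\delta_\beta=\delta$.

An abnormal multiplier vanishes on $g_0$ and on the switching component. On $\ker\nabla c_\beta(0)$, where $t=0$, its Hessian form is a negative multiple of $\|u\|^2$. Its index is therefore exactly $\delta$.

Now take $t>0$ and $u=0$, $y=z=0$. Since $\mathcal F\subseteq\{f\ge0\}$, at this point

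$$
r=\sqrt{2\delta}\,e(t),\qquad f=-t^2,\qquad \operatorname{dist}_{\mathcal F}\ge\frac{t}{\sqrt{1+\delta}} .
$$

No Hölder error bound holds at the origin. Moreover, the origin is not a local minimizer of $f+\kappa r^\gamma$ for any $\kappa,\gamma>0$.

For $\delta=1$, this example satisfies MPSC-PSOQN and has rank increase one. Hence the rank increase allowed in [7, Theorem 6.2 and Corollary 6.1] cannot be raised from zero to one.

## 6 Conclusion

Under an exchange symmetry and the second-order sufficient condition, the best classical multiplier leaves at most $\lfloor b/2\rfloor$ nonpositive eigenvalues, and this number is attained. For exact penalization, the sharp requirement on abnormal multipliers is one more negative direction than the rank increase.

The main remaining question is whether the symmetry can be removed from Theorem 4.1. Theorem 4.2 and Example 4.1 settle the eigenvalue bound for $b\le4$ and $b=6$. The first case they leave open is $b=5$, where the worst case is either two or three.

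## References

1. Andreani, R., Martínez, J.M., Schuverdt, M.L.: On second-order optimality conditions for nonlinear programming. Optimization 56 (2007)
2. Arutyunov, A.V.: Optimality Conditions: Abnormal and Degenerate Problems. Kluwer (2000)
3. Bai, K., Song, Y., Zhang, J.: Second-order enhanced optimality conditions and constraint qualifications. J. Optim. Theory Appl. 198 (2023)
4. Bakonyi, M., Constantinescu, T.: Research problem: the completion number of a graph. arXiv:math/0312390 (2003)
5. Borcea, J., Brändén, P.: Applications of stable polynomials to mixed determinants: Johnson's conjectures, unimodality, and symmetrized Fischer products. Duke Math. J. 143 (2008)
6. Brändén, P.: Polynomials with the half-plane property and matroid theory. Adv. Math. 216 (2007)
7. Chen, J., Liu, L., Lv, Y., Zhao, K.: Second-order necessary conditions, constraint qualifications and exact penalty for mathematical programs with switching constraints. arXiv:2407.17285 (2024)
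8. Finsler, P.: Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. Comment. Math. Helv. 9 (1937)
9. Grone, R., Johnson, C.R., Sá, E.M., Wolkowicz, H.: Positive definite completions of partial Hermitian matrices. Linear Algebra Appl. 58 (1984)
10. Leake, J., Ravichandran, M.: Mixed determinants and the Kadison–Singer problem. Math. Ann. 377 (2020)
11. Liang, Y.-C., Ye, J.J.: Optimality conditions and exact penalty for mathematical programs with switching constraints. J. Optim. Theory Appl. 190 (2021)
12. Marcus, A.W., Spielman, D.A., Srivastava, N.: Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. Ann. of Math. 182 (2015)
13. Mehlitz, P.: Stationarity conditions and constraint qualifications for mathematical programs with switching constraints. Math. Program. 181 (2020)
14. Minchenko, L., Tarakanov, A.: On error bounds for quasinormal programs. J. Optim. Theory Appl. 148 (2011)
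15. Pozharskiy, A., Pacaud, F., Diehl, M., Nurkanović, A.: CCOpt: an open-source solver for large-scale mathematical programs with complementarity constraints. arXiv:2604.18726 (2026)
16. Ravichandran, M., Srivastava, N.: Asymptotically optimal multi-paving. Int. Math. Res. Not. (2021)
17. Wagner, D.G.: Multivariate stable polynomials: theory and applications. Bull. Amer. Math. Soc. 48 (2011)
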